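\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Des}{\mathcal{D}}
\newcommand{\Quad}{\mathcal{Q}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Kop}{\mathcal{K}}
\newcommand{\Gop}{\mathcal{G}}
\newcommand{\Nop}{\mathcal{N}}
\newcommand{\haTheta}{\widehat{\Theta}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}

\title{The Optimal Convergence Exponent of Averaged\\
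Quasi-Stochastic Approximation on Analytic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-stochastic approximation (QSA) finds roots by means of an ODE driven by a deterministic probing signal. Chen, Devraj, Bernstein and Meyn obtained an error of order $1/T$ at time $T$, and Lauand and Meyn came arbitrarily close to $1/T^2$ by averaging. This paper determines where such improvements must stop. Time is continuous, and the probing signal moves at bounded speed on the $K$-dimensional torus. The signal, a non-negative scalar gain, and signed averaging weights of bounded total variation are chosen in advance, and are otherwise arbitrary. The conclusions are these:
\begin{enumerate}[(i)]
\item With sinusoidal probing, the worst-case error is at least $\exp(-CT^{1/(K+1)})$. This is so already for well-conditioned quadratic minimization in two variables, with coefficients that are analytic on the torus.
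\item No other probing signal improves the exponent. For $K=1$ the same bound holds, and for $K\ge2$ it holds with $C$ replaced by $C\log^6(2T)$.
\item The error $\exp(-cT^{1/(K+1)})$ is attained for every Lipschitz vector field that is analytic near the root, provided the mean flow is globally asymptotically stable with Hurwitz linearization. The algorithm uses badly approximable frequencies, a small gain that depends on the horizon, and weights whose negative part may be arbitrarily small.
\end{enumerate}
The obstruction comes from the dynamics: for pure integration, algorithms of the same kind achieve $\exp(-cT^{1/K})$.
\end{abstract}

\section{Introduction}

Let $\Omega=(\R/2\pi\Z)^K$ be the torus, with uniform probability measure $\mu$. Given $f\colon\R^d\times\Omega\to\R^d$, we seek a root $\theta^*$ of the mean vector field $\bar f(\theta)=\int f(\theta,x)\,\mu(dx)$. Quasi-stochastic approximation replaces the mean flow
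\begin{equation}\label{e:mean}
\tfrac{d}{dt}\vartheta_t=\bar f(\vartheta_t)
\end{equation}
by the ODE
\begin{equation}\label{e:QSA}
\tfrac{d}{dt}\Theta_t=a_tf(\Theta_t,\xi_t),
\end{equation}
with a \emph{gain} $a_t\ge0$ and a \emph{probing signal} $\xi_t\in\Omega$. The usual choice is $\xi_t=\xi_0+\omega t$, the vector of phases of $K$ sinusoids. The final estimate is an average of the trajectory.

Chen, Devraj, Bernstein and Meyn \cite{CDBM} analyze the gain $a_t=g/(1+t)^\rho$. They obtain the rate $1/t^\rho$ for $\rho<1$, and $1/t$ for $\rho=1$ and large $g$, and they identify a vector $\bar\Upsilon$ that can defeat Ruppert--Polyak averaging. They close by asking for more efficient schemes, and by asking how their rates fit with the dimension-dependent limits of quasi-Monte Carlo. Lauand and Meyn \cite{LM1} then reached $O(T^{-2+\delta})$ for each $\delta>0$, and posed the question of the optimal rate.

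These improvements adjust three things: the probing signal, the gain, and the averaging weights. Here we optimize over all three together. Two normalizations are imposed. The speed of the probing signal is at most one, since otherwise time could be rescaled at will. The weights may be negative, but their total variation is at most $\Lambda$. This number is the factor by which averaging can amplify errors in the recorded trajectory, and it equals one for Ruppert--Polyak averaging.

\paragraph{Contributions}
The results concern algorithms in which these three ingredients do not depend on the observations. In this summary $\Lambda$ is fixed.

\smallskip\noindent\textbf{1.}
Theorem~\ref{t:lower} gives lower bounds on a class of two-dimensional quadratic problems with analytic coefficients. For sinusoidal probing, with any frequencies, the worst-case error is at least $\exp(-CT^{1/(K+1)})$. For arbitrary probing it is at least $\exp(-CT^{1/(K+1)}\log^6(2T))$, and the logarithm is not needed if $K=1$. The gain need not be small, smooth or monotone, and several runs may be combined.

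\smallskip\noindent\textbf{2.}
For sinusoidal probing, or for $K=1$, the hard problem need not change with the horizon. Theorem~\ref{t:fixed} gives one analytic vector field, affine in $\theta$, for which the lower bound holds at infinitely many horizons.

\smallskip\noindent\textbf{3.}
Theorem~\ref{t:upper} gives an explicit algorithm with error $\exp(-cT^{1/(K+1)})$, for any $\Lambda>1$ and suitable frequencies. It applies to nonlinear $f$, under the usual Lipschitz and stability conditions together with analyticity near the root.

\smallskip
So the polynomial rates of \cite{CDBM,LM1} are far from optimal on analytic problems, and the optimal rate does depend on the dimension of the probing signal. With a single frequency it is root-exponential, although the integral that defines $\bar f$ is then available exactly after one period.

\paragraph{Literature review}
Three lines of work are relevant.

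\smallskip\noindent\textbf{1. Quasi-stochastic approximation.}
The rate $1/t$ was obtained for linear models in \cite{Bern}, and for nonlinear models in \cite{CDBM}. The best earlier rate known to us is that of \cite{LM1}. It requires smooth solutions to Poisson's equation, which are constructed there for analytic data. See \cite{LM2} for constant gain. Our algorithm uses the \emph{forward-backward} device of \cite{LM1}, in which a second run with the time-reversed probing signal cancels $\bar\Upsilon$. We know of no earlier lower bound that covers all gains, weights and probing signals.

\smallskip\noindent\textbf{2. Averaging and extrapolation.}
Smooth windows greatly accelerate ergodic averages along rotations \cite{DY,TL1}. Tong and Li \cite{TL2} prove lower bounds for such averages from nearly resonant Fourier modes, and such a mode is one ingredient of our proof. Those papers concern a given observable, with no parameter being updated. Exponentially accurate averaging of analytic ODEs goes back to Neishtadt \cite{Nei}, and to Sim\'o \cite{Simo} for quasi-periodic forcing. Proposition~\ref{t:expansion} is in that tradition. Richardson extrapolation in the gain is familiar in stochastic approximation \cite{DDB}, and Chebyshev nodes were used to keep extrapolation well conditioned by Low, Kliuchnikov and Wiebe \cite{LKW}.

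\smallskip\noindent\textbf{3. Lower bounds.}
Polynomial lower bounds are known for incremental and shuffled gradient methods with constant step-size, for the last iterate or for convex averages \cite{SS,CLY}. Arjevani and Shamir \cite{AS} bound the performance of oblivious algorithms by regarding the output as a polynomial in a parameter of the problem. We take a similar view, with holomorphic functions in place of polynomials. The case $K=1$ resembles the theorem of Platte, Trefethen and Kuijlaars \cite{PTK} that stable approximation from equispaced samples is at best root-exponential, although the problem and the proof are different.

\paragraph{Organization}
Section~\ref{s:ex} contrasts two examples. Section~\ref{s:main} states the theorems and outlines their proofs, Section~\ref{s:gfo} applies the upper bound to gradient-free optimization, and Section~\ref{s:conc} lists open questions. Complete proofs are in the appendices.

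\section{Simple Examples}\label{s:ex}

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and $|k|=\sum_j|k_j|$ for $k\in\Z^K$. For a scalar, vector or matrix function $y(x)=\sum_ky_ke^{\ii k\cdot x}$ on $\Omega$, write
\[
\bar y=y_0,\qquad \|y\|_\sigma=\sum_k\|y_k\|e^{\sigma|k|}\quad(\sigma>0).
\]
A bar always denotes a mean.

\subsection{Quasi-Monte Carlo}

Take $f(\theta,x)=y(x)-\theta$ with $\|y\|_\sigma<\infty$, so that $\theta^*=\bar y$. With $a_t\equiv1$, $\xi_t=\omega t$ and $\Theta_0=0$,
\[
\Theta_t=\sum_k\frac{y_k}{1+\ii k\cdot\omega}\bigl(e^{\ii (k\cdot\omega)t}-e^{-t}\bigr).
\]
A convenient averaging window is the law of
\begin{equation}\label{e:U}
U=1+U_1+\dots+U_N\in[1,2],
\end{equation}
where the $U_j$ are independent and uniform on $[0,1/N]$. Multiplying their Laplace transforms gives
\begin{equation}\label{e:window}
\bigl|\E[e^{-(v-\ii\lambda)U}]\bigr|\le e^{-v}\,(2N/|\lambda|)^N,\qquad v\ge0,\ \lambda\in\R\setminus\{0\}.
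\end{equation}
Suppose that $|k\cdot\omega|\ge\gamma|k|^{1-K}$ for $k\neq0$, and let $T=4eN^K/\gamma$. In the weighted average $\E[\Theta_{TU/2}]$, each oscillation with $0<|k|\le N$ is attenuated by the factor $e^{-N}$ or better. The modes with $|k|>N$ contribute $O(e^{-\sigma N})$, and the transient is $O(e^{-T/2})$. The error is therefore $O(\exp(-cT^{1/K}))$.

\subsection{Estimating a covariance}\label{s:cov}

Now let $\zeta_1,\zeta_2$ be real functions on $\Omega$, let $z>0$, and consider
\begin{equation}\label{e:cov}
\begin{aligned}
f_1(\theta,x)&=z\,[\zeta_1(x)-\zeta_1(0)-\theta_1],\\
f_2(\theta,x)&=z^{-1}\bigl\{\zeta_2(x)[\zeta_1(x)-\zeta_1(0)-\theta_1]-\theta_2\bigr\}.
\end{aligned}
\end{equation}
The first coordinate estimates a mean, and the second uses this estimate to compute $\theta^*_2=\mathrm{Cov}_\mu(\zeta_1,\zeta_2)$. The mean flow has eigenvalues $-z$ and $-1/z$, so the problem is well conditioned for $z\in[1,2]$.

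Take $K=1$ and $\zeta_1=\zeta_2=\cos$, so that $\theta_2^*=1/2$, and start from $\Theta_0=0$. For large $z$ the algorithm fails, whatever the gain. When the gain is large, the first coordinate follows the probing signal and the term in square brackets is nearly zero. When the gain is small, the second coordinate hardly moves. In fact, by \eqref{e:Ksup} below, the second coordinate never exceeds $(T+2)/z^2$ in magnitude up to time $T$. The averaged estimate thus has error at least $1/4$ once $z^2\ge4\Lambda(T+2)$.

This failure on a stiff problem has consequences for the well-conditioned ones, because the error is holomorphic in $z$ on the right half-plane. An error of $e^{-N}$ throughout $[1,2]$ forces a small error for all $z$ up to a constant multiple of $N$ (Proposition~\ref{t:continue}). Hence $N=O(\sqrt T)$.

\section{Main Results}\label{s:main}

\subsection{Assumptions}

A \emph{run} is a solution of \eqref{e:QSA} on an interval $[0,T_\iota]$, $T_\iota\ge1$, with $\Theta_0=0$. The gain is any non-negative integrable function, and the probing signal is any path in $\Omega$ with $1$-Lipschitz coordinates. A \emph{design} specifies the durations, gains and probing signals of finitely many runs, and a real signed measure $w_\iota$ on each $[0,T_\iota]$. Its output is
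\begin{equation}\label{e:output}
\haTheta=\langle w,\Theta\rangle:=\sum_\iota\int\Theta^\iota_t\,w_\iota(dt).
\end{equation}
Let $\Des(T,\Lambda)$ be the set of designs with
\[
\sum_\iota T_\iota\le T,\qquad \sum_\iota w_\iota([0,T_\iota])=1,\qquad\sum_\iota|w_\iota|([0,T_\iota])\le\Lambda .
\]
For $\omega\in[-1,1]^K$, let $\Des_\omega(T,\Lambda)$ be the set of \emph{sinusoidal} designs among them, in which every run has $\xi_t=\xi_0\pm\omega t$. The sign and the initial phase may vary between runs. Outputs of the form \eqref{e:output} include the last iterate, Ruppert--Polyak averages, the forward-backward filter and Richardson extrapolation.

Fix $\sigma>0$. The lower bounds refer to the class $\Quad$ of vector fields $f(\theta,x)=b(x)-H(x)\theta$ on $\R^2$, in which $b$ and $H$ are real trigonometric polynomials and
\[
H(x)=H(x)^\intercal\ge\tfrac13I\quad\text{for all }x,\qquad \|H\|_\sigma\le3,\qquad\|b\|_\sigma\le1 .
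\]
Each $f(\cdot,x)$ is the negative gradient of a convex quadratic with condition number at most $9$. The \emph{risk} of a design is
\[
\Risk=\sup_{f\in\Quad}\|\haTheta-\theta^*\| .
\]

The upper bound holds in any dimension $d$, under the following assumptions.
\begin{enumerate}[\bf({A}1)]
\item The function $f$ is continuous, and is Lipschitz in $\theta$ uniformly in $x$.
\item The mean flow \eqref{e:mean} is globally asymptotically stable, with equilibrium $\theta^*$, and $A^*=\partial_\theta\bar f(\theta^*)$ is Hurwitz.
\item The function $f$ is real analytic on a neighborhood of $\{\theta^*\}\times\Omega$.
\item The vector $\omega\in[-1,1]^K$ satisfies $|k\cdot\omega|\ge\gamma|k|^{-\nu}$ for all $k\in\Z^K\setminus\{0\}$, where $\gamma\in(0,1]$ and $\nu\ge0$.
\end{enumerate}
Every member of $\Quad$ satisfies (A1)--(A3). Assumption (A4) holds with $\nu=K-1$ and $\gamma=2^{-K}$ for $\omega_j=2^{-j/K}$. Indeed, $2k\cdot\omega$ is then a non-zero algebraic integer in a field of degree $K$, and its conjugates have modulus at most $2|k|$.

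\subsection{Main results}

\begin{theorem}\label{t:lower}
There is a constant $C=C(K,\sigma)$ such that the following hold for all $T\ge1$ and $\Lambda\ge1$.
\begin{enumerate}[\upshape(i)]
\item Suppose that a design belongs to $\Des_\omega(T,\Lambda)$ for some $\omega\in[-1,1]^K$, or that $K=1$ and it belongs to $\Des(T,\Lambda)$. Then
\[
\Risk\ge\exp\bigl(-C\log(2\Lambda)\,T^{1/(K+1)}\bigr).
\]
\item Every design in $\Des(T,\Lambda)$ satisfies
\[
\Risk\ge\exp\bigl(-C\log^6(2\Lambda T)\,T^{1/(K+1)}\bigr).
\]
\end{enumerate}
\end{theorem}

In particular, weights that grow polynomially with $T$ do not improve the exponent. The proof of (i) uses only that each run has duration at most $T$, so that bound also holds for any number of such runs performed in parallel.

The rates in \cite{CDBM} are defined by a limit superior for a fixed vector field. The barrier persists in that sense.

\begin{theorem}\label{t:fixed}
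Fix $\Lambda\ge1$. For each integer $T\ge1$, let $\haTheta_T$ be the output of a design as in Theorem~\ref{t:lower}~(i). Then there is a vector field of the form \eqref{e:cov}, with $z\in[1,2]$ and $\|\zeta_1\|_\sigma,\|\zeta_2\|_\sigma<\infty$, and a constant $C$, such that
\[
\|\haTheta_T-\theta^*\|\ge\exp\bigl(-CT^{1/(K+1)}\bigr)\qquad\text{for infinitely many }T.
\]
\end{theorem}

The matching design has parameters $\Lambda>1$, $\varepsilon\in(0,1)$ and an integer $N\ge1$. It consists of two runs $\Theta^+$ and $\Theta^-$, with
\begin{equation}\label{e:gain}
\xi_t=\pm\omega t,\qquad a_t=\frac{g}{t_0+t},\qquad g=\frac N\varepsilon,\qquad t_0=\frac{eN^{\nu+1}}{\gamma\varepsilon^2}.
\end{equation}
Put $\beta=\tanh\bigl(\arcosh(\Lambda)/(2N)\bigr)$. The Chebyshev nodes of $[\beta^2,1]$, and the Lagrange weights for extrapolation from these nodes to zero, are
\[
y_j=\frac{1+\beta^2}2+\frac{1-\beta^2}2\cos\frac{j\pi}N,\qquad \alpha_j=\prod_{l\neq j}\frac{y_l}{y_l-y_j},\qquad0\le j\le N .
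\]
With $U$ as in \eqref{e:U}, the output is the deterministic weighted average
\begin{equation}\label{e:filter}
\haTheta=\frac12\sum_{j=0}^N\alpha_j\,\E\bigl[\Theta^+_{p_jU-t_0}+\Theta^-_{p_jU-t_0}\bigr],\qquad p_j=\frac{2t_0}{\sqrt{y_j}} .
\end{equation}

\begin{theorem}\label{t:upper}
Suppose that (A1)--(A4) hold. The design \eqref{e:gain}--\eqref{e:filter} belongs to $\Des_\omega(T,\Lambda)$ with
\[
T=\frac{8e}{\gamma\varepsilon^2}\sqrt{\frac{\Lambda+1}{\Lambda-1}}\;N^{\nu+2}.
\]
There are positive constants $\varepsilon_0,N_0,c,C$, depending only on $f,\omega,\gamma,\nu$, such that
\[
\|\haTheta-\theta^*\|\le C\Lambda e^{-cN}\qquad\text{whenever }\varepsilon\le\varepsilon_0\text{ and }N\ge N_0 .
\]
The same constants may be used for all $f\in\Quad$.
\end{theorem}

Take $\varepsilon=\varepsilon_0$ and the largest $N$ that the horizon permits. Together with Theorem~\ref{t:lower}, this identifies the optimal rate.

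\begin{corollary}\label{t:minimax}
Fix $\Lambda>1$, and let $\omega$ satisfy (A4) with $\nu=K-1$. There are $c,C>0$ such that, for all large $T$,
\[
\exp\bigl(-CT^{1/(K+1)}\bigr)\le\inf_{\Des_\omega(T,\Lambda)}\Risk\le\exp\bigl(-cT^{1/(K+1)}\bigr).
\]
The infimum over all of $\Des(T,\Lambda)$ is $\exp(-T^{1/(K+1)+o(1)})$, and for $K=1$ it also satisfies the displayed bounds.
\end{corollary}

\subsection{Proof outline}

The lower bounds pass from stiff problems to well-conditioned ones by the following estimate. Write $\varsigma(z)=|z|/\Real z$.

\begin{proposition}\label{t:continue}
Let $\mathsf Z\subset[1,2]$ be compact and of positive length. There is $\kappa=\kappa(\mathsf Z)>0$ with the following property. Suppose that $E$ is holomorphic on $\{\Real z>0\}$ and satisfies $|E(z)|\le B\varsigma(z)^m$ there, for some $B>0$ and some integer $m\ge1$. Then for every real $z_0\ge4$,
\[
\max_{z\in\mathsf Z}|E(z)|\ge B\Bigl(\frac{|E(z_0)|}{2^mB}\Bigr)^{z_0/\kappa}.
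\]
\end{proposition}

For sinusoidal probing there is a Fourier mode of degree $O(q)$ whose frequency is $O(q^{1-K})$. We use this mode in a symmetric version of the example in Section~\ref{s:cov}. Analyticity costs a factor $e^{-Cq}$ in amplitude, and the algorithm fails at a stiffness $z_0$ of order $(Tq^{1-K})^{1/2}$. The two costs balance when $q^{K+1}=T$.

An arbitrary probing signal need not have a slow mode. In that case we expand the error in the coefficients of the problem. The term of order $m$ is the error of a quadrature rule on $\Omega^m$. When $z_0$ is slightly larger than $T^{1/(K+1)}$, this rule is concentrated on $m$-tuples that have many entries on one short arc of the probing signal. Such tuples fill very little of $\Omega^m$, and a trigonometric polynomial of moderate degree detects this.

The upper bound rests on an expansion in powers of the gain. The first-order term is the one studied in \cite{CDBM}. The same function describes both runs, with the sign of the gain reversed.

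\begin{proposition}\label{t:expansion}
Under (A1)--(A4) there are $\varepsilon_0,N_0,C>0$ and $c\in(0,1]$ with the following property. For $\varepsilon\le\varepsilon_0$ and $N\ge N_0$ there is a function
\[
h(a,x)=\sum_{n=1}^N\sum_{|k|\le N}h_{n,k}\,a^ne^{\ii k\cdot x},\qquad\sum_{n,k}\|h_{n,k}\|\,a_0^n\le1,
\]
such that the runs \eqref{e:gain} satisfy
\[
\bigl\|\Theta^\pm_t-\theta^*-h(\pm a_t,\pm\omega t)\bigr\|\le Ce^{-cN},\qquad t\ge t_0 .
\]
The constants are uniform over $f\in\Quad$.
\end{proposition}

The filter \eqref{e:filter} removes $h$, up to an error $\Lambda e^{-N}$. Its running time $N^{\nu+2}$ is the product of three factors. The gain must start below the small divisors, which are of order $N^{-\nu}$. It must then fall by a factor of order $N$, so that extrapolation is stable. Finally, $g$ must be of order $N$, so that transients decay.

\section{Gradient-Free Optimization}\label{s:gfo}

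The two-measurement algorithm qSGD~\#3 of \cite{CDBM}, for a loss function $L$ on $\R^d$ and with identity matrix gain, has the vector field
\[
f(\theta,x)=-\frac1{2\epsilon_\bullet}G(x)\bigl\{L(\theta+\epsilon_\bullet G(x))-L(\theta-\epsilon_\bullet G(x))\bigr\}.
\]
Here $\epsilon_\bullet>0$ is fixed, and $G\colon\Omega\to\R^d$ is a trigonometric polynomial with zero mean and identity covariance. If $L$ is real analytic and $\nabla L$ is Lipschitz, then (A1) and (A3) hold. If (A2) holds as well, Theorem~\ref{t:upper} bounds the distance to the root of $\bar f$. In general this root differs from the minimizer of $L$.

The exponent depends on the number of independent phases, and not on $d$. With one phase for each coordinate the theorem gives $\exp(-cT^{1/(d+1)})$. With $K=1$ and $G(x)=\sqrt2(\sin x,\dots,\sin dx)^\intercal$ it gives $\exp(-c\sqrt T)$, where $c$ may depend on $d$. We do not claim that the lower bounds hold within this special family of vector fields.

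\section{Conclusions}\label{s:conc}

On analytic problems, the best exponent available through the choice of probing signal, scalar gain and bounded signed weights is $1/(K+1)$. A better exponent requires a change of architecture, such as adaptation to the observations or nonlinear processing of the trajectory. Several questions remain.

\smallskip\noindent$\bullet$
Can the logarithmic factor in Theorem~\ref{t:lower}~(ii) be removed for $K\ge2$?

\smallskip\noindent$\bullet$
What is the exact dependence on $\Lambda$? The bounds match for each fixed $\Lambda>1$, but not uniformly as $\Lambda\downarrow1$ or $\Lambda\to\infty$.

\smallskip\noindent$\bullet$
What is the exponent for the Euler scheme? The lower bounds use stability of the ODE on the whole half-plane $\Real z>0$, and the upper bound uses its symmetry under time reversal. The explicit Euler scheme has neither property.

\appendix
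\bigskip
\centerline{\LARGE\bf Appendices}

\section{Lower Bounds}

Unless stated otherwise, $C$ denotes a constant that depends only on $K$ and $\sigma$.

\subsection{Analytic continuation}

We use the two-constants theorem in the following form \cite[Section~4.3]{Ran}. Let $\mathbb D$ be an open disc, and let $\mathsf Z\subset\mathbb D\cap\R$ be compact and of positive length. The harmonic measure $\varpi$ of $\mathsf Z$ in $\mathbb D\setminus\mathsf Z$ is a strictly positive harmonic function, and it increases when the disc is enlarged. If a scalar or vector function $G$ is holomorphic on $\mathbb D$, with $\|G\|\le1$ on $\mathbb D$ and $\|G\|\le\epsilon\le1$ on $\mathsf Z$, then $\|G(z)\|\le\epsilon^{\varpi(z)}$ on $\mathbb D\setminus\mathsf Z$.

\begin{proof}[Proof of Proposition~\ref{t:continue}]
On the disc $|z-z_0|<z_0$ we have $|z|^2<2z_0\Real z$, that is, $|z|/(2z_0)<1/\varsigma(z)$. Hence
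\[
G(z)=\Bigl(\frac z{2z_0}\Bigr)^m\frac{E(z)}B
\]
satisfies $|G|\le\min(1,|E|/B)$ there. Let $\varpi_{z_0}$ be the harmonic measure of $\mathsf Z$ for this disc, and put $\kappa=\varpi_4(4)>0$.

The function $p\mapsto\varpi_{z_0}(1/p)$ is positive and harmonic on $\{\Real p>1/(2z_0)\}\setminus[\frac12,1]$. This set contains the disc with center $\frac14$ and radius $\frac14-\frac1{2z_0}$. The point $1/z_0$ lies at distance $\frac14-\frac1{z_0}$ from the center, so Harnack's inequality gives
\[
\varpi_{z_0}(z_0)\ge\frac{1/(2z_0)}{1/2}\,\varpi_{z_0}(4)\ge\frac\kappa{z_0}.
\]
Therefore $|G(z_0)|\le(\max_{\mathsf Z}|G|)^{\kappa/z_0}$, and the assertion follows.
\end{proof}

\subsection{A family of quadratic problems}

Fix a design. For each run let $\tau(t)=\int_0^ta_r\,dr$. Extend the probing signal to $[-\pi,T_\iota]$, keeping its coordinates $1$-Lipschitz, so that $\xi_{-\pi}=0$. Define a non-decreasing function on $\R$ by
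\[
\mathsf t(s)=\begin{cases}-\pi,&s\le0,\\ \min\{t\ge0:\tau(t)\ge s\},&0<s\le\tau(T_\iota),\\ T_\iota,&s>\tau(T_\iota),\end{cases}
\qquad\text{and set }\phi(s)=\xi_{\mathsf t(s)} .
\]
The map $\mathsf t$ carries Lebesgue measure on $(0,\tau(t)]$ to the measure $a_r\,dr$ on $[0,t]$. Hence $\Theta_t$ is the value at $s=\tau(t)$ of the solution of $d\theta/ds=f(\theta,\phi(s))$, $\theta(0)=0$. We work in the variable $s$ from now on, and write $\langle w,u\rangle$ for $\langle w,u\circ\tau\rangle$. A function on $\Omega$ acts on functions of $s$ by multiplication, after composition with $\phi$.

For $\Real\lambda>0$ define
\[
S_\lambda u(s)=\int_0^\infty\lambda e^{-\lambda v}u(s-v)\,dv .
\]
For bounded $u$ this is the unique bounded solution of $y'=\lambda(u-y)$ on $\R$. The operator $S_\lambda$ is holomorphic in $\lambda$, and its norm on bounded functions is at most $\varsigma(\lambda)=\varsigma(1/\lambda)$.

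Let $z\in[1,2]$, $D=\diag(z,1/z)$ and $\ee=(0,1)^\intercal$. Let $M$ be a trigonometric polynomial whose values are real symmetric $2\times2$ matrices, with $\|M\|_\sigma\le\frac18$. Put
\[
X^\circ=(I-M(0))^{-1}\ee,\qquad H=D^{1/2}(I-M)D^{1/2},\qquad b=D^{1/2}(M-M(0))X^\circ .
\]
Then $H\ge\frac7{16}I$, $\|H\|_\sigma\le\frac94$ and $\|b\|_\sigma\le\sqrt2\cdot\frac14\cdot\frac87$, so this problem belongs to $\Quad$. The variable $X=D^{1/2}\theta+X^\circ$ solves
\[
X'=D\,[\ee-X+M(\phi)X].
\]
Extended by the constant $X^\circ$ for $s\le0$, it is a bounded solution on $\R$. Thus $X=\ee+\mathbf S_zMX$, where $\mathbf S_z=\diag(S_z,S_{1/z})$ has norm at most $\sqrt2$. The root corresponds to $X=(I-\bar M)^{-1}\ee$. It follows that $D^{1/2}(\haTheta-\theta^*)$ equals
\begin{equation}\label{e:Err}
\Err(z,M):=\sum_{j\ge0}\bigl\{\langle w,(\mathbf S_zM)^j\ee\rangle-\bar M^j\ee\bigr\}.
\end{equation}
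In particular $\|\Err(z,M)\|\le\sqrt2\,\Risk$. The series \eqref{e:Err} also converges uniformly for complex $M$ with $\|M\|_\sigma\le\frac14$, and its sum has norm at most $\Lambda/(1-\sqrt2/4)+4/3\le3\Lambda$.

\begin{lemma}\label{t:complex}
There is an absolute constant $\kappa_0>0$ such that $\|\Err(z,M)\|\le3\Lambda\Risk^{\kappa_0}$ for every $z\in[1,2]$ and every complex trigonometric polynomial $M=M^\intercal$ with $\|M\|_\sigma\le\frac1{16}$.
\end{lemma}

\begin{proof}
We may assume that $\Risk\le1$. Let $M_1$ and $M_2$ be the pointwise real and imaginary parts of $M$. Each has norm at most $\frac1{16}$. The function $\eta\mapsto\Err(z,M_1+\eta M_2)/(3\Lambda)$ is holomorphic and bounded by one on $|\eta|<2$, and it is bounded by $\Risk$ on $[-1,1]$. Apply the two-constants theorem at $\eta=\ii$.
\end{proof}

\subsection{Sinusoidal probing}

\begin{lemma}\label{t:slow}
Consider a design as in Theorem~\ref{t:lower}~(i), and let $q=\lceil T^{1/(K+1)}\rceil$. There is $k\ne0$ with $|k|\le Kq$ such that, for $\zeta(x)=\cos(k\cdot x)$, the total variation of $\zeta\circ\phi$ is at most $V:=3Kq^2$ in every run.
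\end{lemma}

\begin{proof}
The jump at $s=0$ contributes at most $2$. If $K=1$, take $k=1$, for which the remaining variation is at most $T\le q^2$. For a sinusoidal design we use Dirichlet's argument. The $(q+1)^K$ numbers $k\cdot\omega$ with $k\in\{0,\dots,q\}^K$ lie in an interval of length $Kq$. Subtracting the closest two gives $k\ne0$ with $|k|\le Kq$ and $|k\cdot\omega|\le Kq^{1-K}$. The remaining variation is at most $|k\cdot\omega|T\le Kq^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}~(i)]
With $\zeta$ from Lemma~\ref{t:slow}, define for $\Real z>0$ and integers $r\ge0$,
\[
\Kop_z=S_{1/z}\,\zeta\,(I-S_z)\,\zeta,\qquad E_r(z)=\langle w,\Kop_z^r1\rangle-2^{-r}.
\]
The norm of $\Kop_z$ is at most $2\varsigma(z)^2$. So $E_r$ is holomorphic, with
\begin{equation}\label{e:growth}
|E_r(z)|\le2^{r+1}\Lambda\,\varsigma(z)^{2r}.
\end{equation}

\emph{Step 1: $E_r$ is small on $[1,2]$.} Consider
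\[
M_\eta=\begin{pmatrix}0&\eta\zeta\\ \eta\zeta&-\eta^2\zeta^2\end{pmatrix},\qquad|\eta|\le\eta_0:=\tfrac1{32}e^{-\sigma Kq},
\]
for which $\|M_\eta\|_\sigma\le\frac1{16}$ and $\bar M_\eta=\diag(0,-\eta^2/2)$. The equation $X=\ee+\mathbf S_zM_\eta X$ gives $X_1=\eta S_z\zeta X_2$, and then $X_2=1-\eta^2\Kop_zX_2$. The second coordinate of $\Err(z,M_\eta)$ is therefore $\sum_r(-\eta^2)^rE_r(z)$. By Lemma~\ref{t:complex} and Cauchy's estimate,
\begin{equation}\label{e:small}
|E_r(z)|\le3\Lambda\,\Risk^{\kappa_0}\eta_0^{-2r},\qquad z\in[1,2].
\end{equation}

\emph{Step 2: $E_r$ is large at a stiff value of $z$.} Let $z>0$, and let $u$ be bounded and Lipschitz on $\R$. Then
\[
|(I-S_z)(\zeta u)(s)|\le\|u\|_\infty\int_0^\infty ze^{-zv}\,|\zeta(\phi(s))-\zeta(\phi(s-v))|\,dv+\frac{\Lip(u)}z .
\]
Since $\int_\R|\zeta(\phi(s))-\zeta(\phi(s-v))|\,ds\le Vv$, the first term on the right has integral at most $\|u\|_\infty V/z$ over $s\in\R$. The kernel of $S_{1/z}$ is a probability density bounded by $1/z$. Consequently
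\begin{equation}\label{e:Ksup}
\|\Kop_zu\|_\infty\le\frac V{z^2}\|u\|_\infty+\frac1z\Lip(u).
\end{equation}
The differential equation for $S_{1/z}$ gives $\Lip(\Kop_zu)\le4\|u\|_\infty/z$. So $\Kop_z$ has norm at most $V/z^2+4/z$ with respect to $\|u\|_\infty+\Lip(u)$. At $z_0=32Kq$ this is at most $\frac14$.

Choose $r=\lceil\log_2(2\Lambda)\rceil$. Then $|\langle w,\Kop_{z_0}^r1\rangle|\le\Lambda4^{-r}\le2^{-r-1}$, and so $|E_r(z_0)|\ge2^{-r-1}$.

\emph{Step 3: conclusion.} Apply Proposition~\ref{t:continue} with $\mathsf Z=[1,2]$, $m=2r$ and $B=2^{r+1}\Lambda$. Here $3\Lambda\le B\le4^r$, so that $|E_r(z_0)|/(2^mB)\ge2^{-6r}$. In view of \eqref{e:small},
\[
\Risk^{\kappa_0}\ge\eta_0^{2r}\,2^{-6rz_0/\kappa}\ge e^{-Crq}.
\]
Since $r\le2\log_2(2\Lambda)$ and $q\le2T^{1/(K+1)}$, this is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
For the vector field \eqref{e:cov}, the second coordinate of the solution is $S_{1/z}\zeta_2(I-S_z)\zeta_1$. The second coordinate of $\haTheta_T-\theta^*$ is thus
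\[
\mathsf B_T(z)[\zeta_1,\zeta_2]=\langle w,S_{1/z}\,\zeta_2(I-S_z)\zeta_1\rangle-\mathrm{Cov}_\mu(\zeta_1,\zeta_2).
\]
This is a bounded bilinear form on the Banach space of real functions with $\|\zeta\|_\sigma<\infty$, and its norm is continuous in $z$.

Suppose that the theorem is false. Then $\exp(C'T^{1/(K+1)})\,\mathsf B_T(z)[\zeta_1,\zeta_2]$ is bounded in $T$, for each $C'$, each $z\in[1,2]$ and each pair $\zeta_1,\zeta_2$. By two applications of the uniform boundedness principle, the same is true of $\exp(C'T^{1/(K+1)})\|\mathsf B_T(z)\|$. Hence
\begin{equation}\label{e:egorov}
T^{-1/(K+1)}\log\|\mathsf B_T(z)\|\longrightarrow-\infty
\end{equation}
for each $z\in[1,2]$. By Egorov's theorem the convergence is uniform on some compact set $\mathsf Z$ of positive length.

For each $T$ take $q$ and $\zeta$ from Lemma~\ref{t:slow}, so that $\mathsf B_T(z)[\zeta,\zeta]=E_1(z)$. At $z_0=4q\sqrt{K\Lambda}$, the bound \eqref{e:Ksup} with $u=1$ gives $|E_1(z_0)|\ge\frac12-\frac3{16}\ge\frac14$. Proposition~\ref{t:continue} and \eqref{e:growth} now yield
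\[
\max_{z\in\mathsf Z}\|\mathsf B_T(z)\|\ge e^{-2\sigma Kq}\,(64\Lambda)^{-z_0/\kappa(\mathsf Z)}.
\]
The logarithm of the right-hand side is at least a fixed negative multiple of $T^{1/(K+1)}$. This contradicts uniform convergence in \eqref{e:egorov}.
\end{proof}

\subsection{Arbitrary probing}

\begin{proof}[Proof of Theorem~\ref{t:lower}~(ii)]
By part (i) we may assume that $K\ge2$. Let $n=\lceil C_1\log(2\Lambda T)\rceil$ and $m=6n^3$, where $C_1=C_1(K)$ is so large that
\begin{equation}\label{e:n}
n\ge2,\qquad24\Lambda Te^{-n}\le1,\qquad5Kme^{-n}\le1 .
\end{equation}
The other parameters are
\[
R=T^{1/(K+1)},\qquad\ell=R^{K-1},\qquad z_0=4nR,\qquad q=\lceil700\pi n^2R\rceil,\qquad\rho=\frac{5\pi}q\le\frac1{140n^2R}.
\]
Let $\psi_z(v)=(1-\frac1n)\,ze^{-zv}+\frac1n\,z^{-1}e^{-v/z}$ for $v\ge0$. For a continuous function $F$ on $\Omega^m$, define
\[
\mathcal P_zF(s)=\int_{\R_+^m}F\bigl(\phi(s_1),\dots,\phi(s_m)\bigr)\prod_{j=1}^m\psi_z(v_j)\,dv,\qquad s_j=s-v_1-\dots-v_j,
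\]
and $E_F(z)=\langle w,\mathcal P_zF\rangle-\mu^{\otimes m}(F)$. This is holomorphic for $\Real z>0$, with
\begin{equation}\label{e:growthF}
|E_F(z)|\le2\Lambda\,\varsigma(z)^m\|F\|_\infty .
\end{equation}

\emph{Step 1: $E_F$ is small on $[1,2]$.} Let $\mathsf v=(\sqrt{1-1/n},\sqrt{1/n})^\intercal$, and take $M=\zeta\,\mathsf v\mathsf v^\intercal$ with $\zeta$ scalar. The operator $S=\mathsf v^\intercal\mathbf S_z\mathsf v$ is convolution with $\psi_z$, and \eqref{e:Err} gives
\[
\sqrt n\,\mathsf v^\intercal\Err(z,M)=\sum_{j\ge0}\bigl\{\langle w,(S\zeta)^j1\rangle-\bar\zeta^{\,j}\bigr\}.
\]
The term with $j=m$ is $E_F(z)$ for $F=\zeta^{\otimes m}$. Now choose
\[
\zeta(x)=\sum_{j=1}^m\eta_je^{\ii k_j\cdot x},\qquad k_j\in\Z^K,\quad|k_j|\le Kqn,\qquad|\eta_j|\le\eta_0:=\frac{e^{-\sigma Kqn}}{16m},
\]
so that $\|M\|_\sigma\le\frac1{16}$. The coefficient of $\eta_1\cdots\eta_m$ in the series is $m!\,E_G(z)$, where $G$ is the average of $\exp(\ii\sum_jk_j\cdot x_j)$ over all permutations of $x_1,\dots,x_m$. By Lemma~\ref{t:complex} and Cauchy's estimate, $|E_G(z)|\le3\sqrt n\,\Lambda\Risk^{\kappa_0}\eta_0^{-m}$.

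Suppose that $F$ is a trigonometric polynomial of degree at most $qn$ in each of its $Km$ scalar variables, that it is symmetric in $x_1,\dots,x_m$, and that $|F|\le1$. Then $F$ is a combination of $(2qn+1)^{Km}$ such functions $G$, with coefficients of modulus at most one. Hence
\begin{equation}\label{e:smallF}
|E_F(z)|\le\Lambda\,e^{Cmnq}\,\Risk^{\kappa_0},\qquad z\in[1,2].
\end{equation}

\emph{Step 2: a small subset of $\Omega^m$.} An \emph{arc} is the image, under the probing signal of some run, of one of the intervals
\[
[-\pi+j\ell,\,-\pi+(j+2)\ell]\cap[-\pi,T_\iota],\qquad j\in\Z,\quad0\le j\le(T_\iota+\pi)/\ell .
\]
There are at most $\sum_\iota(T_\iota+\pi+1)\le6T$ arcs. Give $\Omega$ the maximum metric. For $\delta\ge0$, let $\mathsf U_\delta\subset\Omega^m$ be the set of tuples that have at least $n$ entries within distance $\delta$ of a single arc.

The $\rho$-neighborhood of an arc is covered by at most $2\ell/\rho+1$ cubes of side $4\rho$. Since $K\ge2$, its measure is at most $3\ell\rho^{K-1}=3(R\rho)^{K-1}\le3/(140n^2)$. Using $\binom mn\le(6en^2)^n$ and $18e/140<1/e$, we get
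\begin{equation}\label{e:volume}
\mu^{\otimes m}(\mathsf U_\rho)\le6T\binom mn\Bigl(\frac3{140n^2}\Bigr)^n\le6Te^{-n}\le\frac14 .
\end{equation}

\emph{Step 3: at $z=z_0$ the rule is concentrated on $\mathsf U_0$.} Fix a run and $s\in\R$. Generate $v_1,\dots,v_m$ independently. With probability $1/n$ a step is \emph{long}, meaning exponential with mean $z_0$. Otherwise it is \emph{short}, meaning exponential with mean $1/z_0$. Then $\mathcal P_{z_0}F(s)$ is the expectation of $F(\phi(s_1),\dots,\phi(s_m))$.

Divide the indices into $6n^2$ consecutive blocks of length $n$. Consider a block $j+1,\dots,j+n$, and condition on all earlier steps. With probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{3n}$, its first step is long and the others are short. Given this event, $s_{j+1}$ has a density bounded by $1/z_0$, and it is independent of $Y=s_{j+1}-s_{j+n}$, which has mean at most $n/z_0$. The function $\mathsf t$ is non-decreasing with total increase $T_\iota+\pi\le5T$, so that $\int_\R[\mathsf t(u)-\mathsf t(u-Y)]\,du\le5TY$. The conditional mean of $\mathsf t(s_{j+1})-\mathsf t(s_{j+n})$ is therefore at most
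\[
\frac{5Tn}{z_0^2}=\frac{5\ell}{16n}\le\frac\ell2 .
\]
By Markov's inequality, this difference is at most $\ell$ with conditional probability at least $\frac12$. In that case all $n$ points of the block lie on one arc.

Each block thus lies on one arc with probability at least $1/(6n)$, whatever the earlier steps were. So the tuple lies outside $\mathsf U_0$ with probability at most $(1-\frac1{6n})^{6n^2}\le e^{-n}$.

\emph{Step 4: a test function.} Let $\chi$ be the probability density on $\R/2\pi\Z$ proportional to $J(y)^{2n}$, where $J(y)=\sin(qy/2)/(q\sin(y/2))$. It is a trigonometric polynomial of degree at most $qn$. We have $|J(y)|\le\pi/(q|y|)$ for $|y|\le\pi$, and $J(y)\ge2/\pi$ for $|y|\le\pi/q$. The mass of $\chi$ outside $[-\rho,\rho]$ is thus at most
\[
\frac{2\rho\,5^{-2n}}{(2\pi/q)(2/\pi)^{2n}}=5\Bigl(\frac\pi{10}\Bigr)^{2n}\le5e^{-2n}.
\]
Let $F$ be the convolution of the indicator of $\mathsf U_\rho$ with $\chi^{\otimes Km}$. Then $0\le F\le1$, and $F$ satisfies the conditions for \eqref{e:smallF}. Its mean is at most $\frac14$, by \eqref{e:volume}. On $\mathsf U_0$ we have $F\ge1-5Kme^{-2n}\ge1-e^{-n}$.

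By Step 3, $|\mathcal P_{z_0}F(s)-1|\le2e^{-n}$ for every $s$ and every run. Hence, by \eqref{e:n},
\[
E_F(z_0)\ge1-2\Lambda e^{-n}-\tfrac14\ge\tfrac12 .
\]
Proposition~\ref{t:continue}, with \eqref{e:growthF} and \eqref{e:smallF}, gives $e^{Cmnq}\Risk^{\kappa_0}\ge(2^{m+2}\Lambda)^{-z_0/\kappa}$. Since $\log\Lambda\le n$, we conclude that
\[
\log(1/\Risk)\le C(mnq+mz_0)\le Cn^6R .\qedhere
\]
\end{proof}

\section{Upper Bound}

In this appendix constants may depend on $f,\omega,\gamma,\nu$, but not on $\varepsilon$, $N$ or $\Lambda$.

\begin{proof}[Proof of Proposition~\ref{t:expansion}]
Translate coordinates so that $\theta^*=0$. The initial condition becomes a fixed vector $\Theta_0$. By (A3), compactness of $\Omega$ and Cauchy's estimates, there are $\varrho>0$ and $c\in(0,1]$ such that, for $\|\theta\|\le\varrho$,
\[
f(\theta,x)=\sum_{\mathbf j\in\Z_+^d}f_{\mathbf j}(x)\theta^{\mathbf j},\qquad\sum_{\mathbf j}\|f_{\mathbf j}\|_c\,\varrho^{|\mathbf j|}<\infty .
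\]
Write this series as $f_0(x)+A(x)\theta+Q(\theta,x)$, where $Q$ collects the terms of degree at least two. Then $\bar f_0=0$ and $\bar A=A^*$.

\emph{Step 1: construction of $h$.} Let $\delta=\gamma N^{-\nu}$, so that $ea_0=\varepsilon\delta$. For series $h=\sum_{n\ge0}\sum_kh_{n,k}a^ne^{\ii k\cdot x}$ use the norm
\[
\tn h=\sum_{n,k}\|h_{n,k}\|\,(\varepsilon\delta)^ne^{c|k|}.
\]
The scalar series form a Banach algebra. Hence $Q(h):=Q(h(a,x),x)$ is well defined for $\tn h\le\varrho/2$, and on this ball
\[
\tn{Q(h)-Q(h')}\le C(\tn h+\tn{h'})\,\tn{h-h'}.
\]
Define $\partial_\omega=\omega\cdot\nabla_x$, $\Nop=g^{-1}a\,\partial_a$ and $\Gop(h)=f_0+Ah+Q(h)+\Nop h$. Let $\Pi$ retain the terms with $n\le N$ and $|k|\le N$, and let $\Pi_0$ retain those with $k=0$.

We look for a real-valued $h$ whose terms have $1\le n\le N$ and $|k|\le N$. With $u=\Pi_0h$ and $v=h-u$, we require
\begin{equation}\label{e:fixed}
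v=\partial_\omega^{-1}\Pi(I-\Pi_0)\bigl[a\,\Gop(h)\bigr],\qquad
u=-(A^*)^{-1}\bigl(\Nop u+\Pi\Pi_0[Av+Q(h)]\bigr).
\end{equation}
The right-hand sides are again real-valued, with terms in the same range. On this space $\Nop$ has norm at most $N/g=\varepsilon$. Multiplication by $a$ has norm $\varepsilon\delta$. By (A4), $\partial_\omega^{-1}\Pi(I-\Pi_0)$ has norm at most $1/\delta$.

Consider the ball of radius $\varepsilon^{1/4}$ for the norm $\tn u+\varepsilon^{-1/2}\tn v$. In this norm the first right-hand side in \eqref{e:fixed} has Lipschitz constant $O(\varepsilon^{1/2})$, and the second has Lipschitz constant $O(\varepsilon+\varepsilon^{1/2}+\varepsilon^{1/4})$. The image of $h=0$ has norm $O(\varepsilon^{1/2})$. For small $\varepsilon$, the contraction principle gives a solution with $\tn h\le C\varepsilon^{1/2}\le1$.

\emph{Step 2: the residual.} Put $\Gamma=a^{-1}\partial_\omega h-\Gop(h)$. By the first equation in \eqref{e:fixed}, $a^{-1}\partial_\omega h$ consists of the terms of $\Gop(h)$ with $n\le N-1$ and $0<|k|\le N$. The second equation says that the terms of $\Gop(h)$ with $k=0$ and $n\le N$ vanish. So $-\Gamma$ is a subseries of $\Gop(h)$ in which every term has $n\ge N$ or $|k|>N$. Therefore
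\[
\|\Gamma(a,x)\|\le e^{-cN}\tn{\Gop(h)}\le Ce^{-cN},\qquad|a|\le a_0,\ x\in\Omega .
\]
Fix one of the two runs, so that $\xi_t=\pm\omega t$, and set $\Psi_t=h(\pm a_t,\xi_t)$. Since $\frac d{dt}a_t=-a_t^2/g$, the chain rule gives
\[
\tfrac d{dt}\Psi_t=(\pm\partial_\omega h-a_t\Nop h)(\pm a_t,\xi_t)=a_t\bigl[f(\Psi_t,\xi_t)+\Gamma(\pm a_t,\xi_t)\bigr].
\]
Moreover $\|\Psi_t\|\le C\varepsilon^{1/2}$.

\emph{Step 3: local attraction.} Let $\Delta_t=\Theta_t-\Psi_t$. For small $\varepsilon$, and while $\|\Delta_t\|\le\varrho/4$,
\[
\tfrac d{dt}\Delta_t=a_t\bigl[A(\xi_t)\Delta_t+O\bigl((\|\Delta_t\|+\varepsilon^{1/2})\|\Delta_t\|\bigr)+O(e^{-cN})\bigr].
\]
Let $P>0$ solve $PA^*+(A^*)^\intercal P=-I$. The function $W=PA+A^\intercal P+I$ is analytic and has mean zero. By (A4) there is a bounded symmetric $\widehat W$ with $\partial_\omega\widehat W=W$. Define
\[
\mathcal V_t=\Delta_t^\intercal\bigl[P\mp a_t\widehat W(\xi_t)\bigr]\Delta_t .
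\]
Since $a_t\le\varepsilon$, this is comparable to $\|\Delta_t\|^2$ for small $\varepsilon$. The matrix in brackets has derivative $-a_tW(\xi_t)+O(a_t^2)$. Consequently
\[
\tfrac d{dt}\mathcal V_t\le a_t\bigl[-\|\Delta_t\|^2+C(\|\Delta_t\|+\varepsilon^{1/2})\|\Delta_t\|^2+Ce^{-cN}\|\Delta_t\|\bigr].
\]
So there are $\rho_1,\lambda>0$ such that, for all small $\varepsilon$, we have $\frac d{dt}\mathcal V_t\le a_t[-2\lambda\mathcal V_t+Ce^{-2cN}]$ while $\|\Delta_t\|\le\rho_1$. Choose $\rho_2>0$ small and $N_0$ large. If $N\ge N_0$ and $\|\Delta_{t_1}\|\le\rho_2$, this inequality keeps $\|\Delta_t\|$ below $\rho_1$ for all $t\ge t_1$. With $\tau(t)=\int_0^ta_r\,dr$, it then gives
\begin{equation}\label{e:attract}
\|\Delta_t\|\le C\bigl(e^{-\lambda[\tau(t)-\tau(t_1)]}+e^{-cN}\bigr),\qquad t\ge t_1 .
\end{equation}

\emph{Step 4: entry into the neighborhood.} Let $\vartheta$ solve \eqref{e:mean} with $\vartheta_0=\Theta_0$. By (A2) there is $\tau_1$ with $\|\vartheta_{\tau_1}\|\le\rho_2/3$. Define $t_1$ by $\tau(t_1)=\tau_1$. With $\tilde f=f-\bar f$, assumption (A1) and Gr\"onwall's inequality give
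\[
\|\Theta_{t_1}-\vartheta_{\tau_1}\|\le C\sup_{t\le t_1}\Bigl\|\int_0^ta_r\,\tilde f(\vartheta_{\tau(r)},\xi_r)\,dr\Bigr\|.
\]
Given $\eta>0$, approximate $\tilde f(\vartheta_s,x)$ within $\eta$ on $[0,\tau_1]\times\Omega$ by a Fej\'er mean in $x$. This is a finite sum $\sum_{k\ne0}F_k(s)e^{\ii k\cdot x}$ with Lipschitz coefficients. The gain is decreasing, so each function $a_rF_k(\tau(r))$ has supremum and total variation $O(a_0)$ on $[0,t_1]$. Integration by parts bounds the supremum above by $\eta\tau_1+C_\eta a_0$. Choosing first $\eta$ and then $\varepsilon_0$ small, we obtain $\|\Theta_{t_1}-\vartheta_{\tau_1}\|\le\rho_2/3$ and $\|\Psi_{t_1}\|\le\rho_2/3$. Hence \eqref{e:attract} applies.

Finally, $\tau(t_0)=\varepsilon^{-1}N\log2\ge\tau_1+cN/\lambda$ if $\varepsilon_0$ is small enough. Thus $\|\Delta_t\|\le Ce^{-cN}$ for $t\ge t_0$.

\emph{Uniformity.} For $f\in\Quad$ we may take $c=\min(1,\sigma)$. After the translation we have $Q=0$, $\|\Theta_0\|\le3$, $\|f_0\|_c\le10$, $\|A\|_c\le3$ and $\|(A^*)^{-1}\|\le3$. So the constants in Steps 1 and 2 are uniform. Steps 3 and 4 may be replaced by the inequality $\frac d{dt}\|\Delta_t\|\le a_t[-\frac13\|\Delta_t\|+Ce^{-cN}]$, which holds for almost every $t\ge0$.
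\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
By Lagrange interpolation, $\sum_j\alpha_j\,\mathsf p(y_j)=\mathsf p(0)$ for every polynomial $\mathsf p$ of degree at most $N$. In particular $\sum_j\alpha_j=1$. The $\alpha_j$ alternate in sign, and the Chebyshev polynomial of degree $N$ for the interval $[\beta^2,1]$ takes the value $(-1)^j$ at $y_j$. Evaluating this polynomial at zero gives
\[
\sum_j|\alpha_j|=\cosh\Bigl(N\arcosh\frac{1+\beta^2}{1-\beta^2}\Bigr)=\cosh\bigl(2N\tanh^{-1}\beta\bigr)=\Lambda .
\]
The times used in \eqref{e:filter} lie in $[t_0,4t_0/\beta]$. By concavity of $\tanh$ on $\R_+$,
\[
N\beta\ge\tanh\bigl(\tfrac12\arcosh\Lambda\bigr)=\sqrt{(\Lambda-1)/(\Lambda+1)}.
\]
So the two runs have total duration $8t_0/\beta\le T$, and the design belongs to $\Des_\omega(T,\Lambda)$.

By Proposition~\ref{t:expansion}, replacing $\Theta_t^\pm$ by $\theta^*+h(\pm a_t,\pm\omega t)$ changes $\haTheta$ by at most $C\Lambda e^{-cN}$. It remains to apply the filter to each term of $h$. At time $t=p_jU-t_0$ the gain equals $a_0\sqrt{y_j}/(2U)$.

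Consider first the terms with $k=0$. Those with odd $n$ cancel between the two runs. For $n=2l$ the result is a multiple of $\sum_j\alpha_jy_j^l$, which is zero because $1\le l\le N$.

For $0<|k|\le N$, put $\lambda=\pm p_j\,k\cdot\omega$, so that $|\lambda|\ge2t_0\gamma N^{-\nu}\ge2eN$. Combining \eqref{e:window} with the identity $U^{-n}=\int_0^\infty e^{-vU}\frac{v^{n-1}}{(n-1)!}\,dv$ gives
\[
\bigl|\E[U^{-n}e^{\ii\lambda U}]\bigr|\le(2N/|\lambda|)^N\le e^{-N}.
\]
These terms therefore contribute at most $\Lambda e^{-N}\sum_{n,k}\|h_{n,k}\|a_0^n\le\Lambda e^{-N}$ in total.
\end{proof}

\end{document}
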